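# CONTINUOUS RELAXATION AND LOCAL MAXIMA SELECTION ON LARGE NETWORKS

Claude

*Autonomous unpublished manuscript*

## Conditions for an Equivalence That Is Uniform in the Number of Nodes

> More is different.
>
> P. W. Anderson, 1972

## 1. MOTIVATION

Relaxation labeling [1] lets neighbouring nodes revise one another's label certainties. Local maxima selection keeps the most certain label at each node and ignores the neighbours. The Equivalence Theorem of Zucker, Leclerc and Mohammed [2] connects the two. Suppose that, at some iteration, every neighbour of every node favours that node's maximal labels in a strong enough sense. Then the maximal labels never change again, and relaxation converges to their selection.

The theorem leaves open whether such an iteration occurs, and how far the two algorithms differ until then. Its hypothesis can also fail forever: for the usual smoothing compatibilities, it fails at every boundary between two regions.

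Later work has taken two directions. The first improves the test. Strictly consistent labelings are local attractors [3, 4], and explicit parts of their basins have been found for the assignment flow by Zern, Zeilmann and Schnörr [5], and for replicator dynamics and exponential weights by Hirota [6]. The second shows that, when there is a potential, almost every initial labeling avoids the unstable fixed points. Under suitable hypotheses this gives convergence to an unambiguous labeling [5, 7, 8]. These almost-everywhere theorems are the closest to ours. They are qualitative and concern one finite network at a time, so they do not say what happens to a typical node as the picture grows.

Large networks pose a real difficulty. For discrete spins, an energy argument bounds the number of energy-lowering changes per site [9]. A continuous process, however, can move a long way at little cost in energy by moving slowly. There are gradient systems on infinite lattices in which, from random initial data, a site switches between two stable states forever [10].

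We prove an equivalence that does not weaken as the network grows. We add up the distance between the relaxation labeling and its local maxima selection over **all** iterations, and show that the expectation of this sum, per node, is bounded **independently of the number of nodes**. The same holds for the number of changes of maximal label. The distance bound has the optimal order both in the size of the network and in the information carried by the initial labeling. It also yields both conclusions of [2], almost surely and at every node, on infinite lattices with translation-invariant compatibilities and stationary noisy input.

We assume bounded neighbourhoods and label sets, symmetric compatibilities with a margin against ties, and a random initial labeling of bounded relative entropy per node. Three kinds of updating rule are covered:

- the exponential rule, with bounded step and no self-inhibition;
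- the classical arithmetic rule, when the compatibilities differ by a factor of at most two and each node gives itself some support;
- every power-mean rule, with self-support and low contrast.

Nothing is assumed about the state of the process at any later iteration.

## 2. BACKGROUND

Let $I$ be a set of $n$ nodes. Node $i$ has a nonempty set $\Lambda_i$ of at most $q$ labels and a neighbourhood $J_i\ni i$ of at most $d$ nodes, with $j\in J_i$ exactly when $i\in J_j$. The weights $C_{ij}=C_{ji}\ge0$ vanish for $j\notin J_i$ and satisfy $\sum_jC_{ij}=1$. The compatibilities $r_{ij}(\lambda,\lambda')$ lie in $[0,1]$. Taking $r_{ii}=0$ means that node $i$ does not act on itself.

A *labeling* $p$ assigns a probability vector $p_i$ on $\Lambda_i$ to each node. It is *unambiguous* if each $p_i$ is concentrated on one label $x_i$, and we then denote it by $x$. The support for $\lambda$ at $i$ is

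$$s_i(\lambda;p)=\sum_jC_{ij}\sum_{\lambda'}r_{ij}(\lambda,\lambda')p_j(\lambda').$$

Following [3], $x$ is *strictly consistent* if $s_i(x_i;x)>s_i(\lambda;x)$ for all $i$ and all $\lambda\ne x_i$.

Relaxation is the iteration

$$p_i^{k+1}(\lambda)=\frac{p_i^k(\lambda)\,Q_i(\lambda;p^k)}{\sum_{\lambda'}p_i^k(\lambda')\,Q_i(\lambda';p^k)}. \tag{1}$$

We consider three estimates $Q$, each with a contrast parameter $h>0$:

$$\text{(A)}\quad Q_i(\lambda;p)=1+h\,s_i(\lambda;p),\qquad\qquad \text{(E)}\quad Q_i(\lambda;p)=e^{h\,s_i(\lambda;p)},$$

$$\text{(M)}\quad Q_i(\lambda;p)=\Big(\sum_jC_{ij}\,\xi_{ij}(\lambda)^t\Big)^{1/t},\qquad \xi_{ij}(\lambda)=1+h\sum_{\lambda'}r_{ij}(\lambda,\lambda')p_j(\lambda').$$

Rule (A) is the arithmetic rule, equation (3) of [2], for the compatibilities $(1+hr_{ij})/(1+h)$. Rule (E) replaces both of its arithmetic averages by geometric ones, for the compatibilities $e^{h(r_{ij}-1)}$. It is the exponential-weights update.

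In rule (M), $t$ is any fixed real number, and $t=0$ means the weighted geometric mean. This is the general form (4) of [2], with a power mean for Mean and the sum for Norm. It includes the product rule and the harmonic rule.

## 3. TOTAL AMBIGUITY AND THE UNIFORM EQUIVALENCE THEOREM

As in [2], we follow the set of maximal labels at each node. We also measure how far the node is from having selected one of them. We use the following notation.

1. $M_i^k$ is the set of labels of greatest certainty at node $i$ and iteration $k$. A pair $(i,k)$ with $M_i^{k+1}\ne M_i^k$ is a *reordering*. A node is *consistently ordered* once it has no further reorderings.

2. $a_i^k=1-\max_\lambda p_i^k(\lambda)$ is half the $\ell^1$ distance from $p_i^k$ to a selected maximal label. The *total ambiguity* is
$$\mathcal A=h\sum_{k\ge0}\sum_i a_i^k .$$

3. $\alpha_i=C_{ii}\min_{\lambda\ne\lambda'}\big(r_{ii}(\lambda,\lambda)-r_{ii}(\lambda,\lambda')\big)$ is the *self-support* of node $i$. Conditions on $\alpha_i$ are void at a node with only one label.

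4. $\mu$ is the uniform probability measure on labelings, and $\mathrm{KL}(\nu)$ is the relative entropy of a distribution $\nu$ with respect to $\mu$. If $\nu$ has density at most $\varphi^n$ with respect to $\mu$, then $\mathrm{KL}(\nu)\le n\log\varphi$.

### Uniform Equivalence Theorem

*Given $d$, $q$, $\gamma\in(0,1]$ and, for rule (M), $t$, there are constants $c,K,h_0>0$, depending on nothing else, with the following property. Suppose that*

*(i) $r_{ij}(\lambda,\lambda')=r_{ji}(\lambda',\lambda)$ for all nodes and labels;*

*(ii) $|s_i(x_i;x)-s_i(\lambda;x)|\ge\gamma$ for every unambiguous labeling $x$, every $i$ and every $\lambda\ne x_i$;*

*(iii) the process uses one of the following:*

- *rule (E), with $h\le3$ and $\alpha_i\ge0$ for all $i$;*
- *rule (A), with $h\le1$ and $\alpha_i\ge\gamma+h\sum_jC_{ij}^2$ for all $i$;*
- *rule (M), with $h\le h_0$ and $\alpha_i\ge\gamma$ for all $i$.*

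*Then the following hold.*

*(a) For every number $n$ of nodes,*
$$\int e^{c\mathcal A}\,d\mu(p^0)\le e^{Kn}. \tag{2}$$
*If $p^0$ has any distribution $\nu$, then*
$$\mathbb E\,\mathcal A\le K\big(n+\mathrm{KL}(\nu)\big),\qquad \mathbb E\,\#\{\text{reorderings}\}\le \frac Kh\big(n+\mathrm{KL}(\nu)\big). \tag{3}$$

*(b) For $\mu$-almost every $p^0$, each node $i$ becomes consistently ordered with a single maximal label $x_i$, and $p_i^k(x_i)\to1$ geometrically. The labeling $x$ is strictly consistent.*

*(c) Let instead $I=\mathbb Z^N$, with translation-invariant label sets, neighbourhoods, weights and compatibilities satisfying (i)–(iii). Let $p^0$ be a stationary random field whose restriction to each cube of side $\ell$ has relative entropy at most $\eta\ell^N$, where $\eta<\infty$. Then every node satisfies*
$$\mathbb E\;h\sum_{k\ge0}a_i^k\le K(1+\eta)$$
*and has at most $K(1+\eta)/h$ reorderings in expectation. The conclusions of (b) hold almost surely.*

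Part (b) is of the kind known from [5, 7, 8], and here it is a by-product. Parts (a) and (c) are the new assertions.

## 4. PROOF OF THE THEOREM

We show that ambiguity expands volume at a definite exponential rate. We then show that the endpoints of the trajectories can be covered by balls whose number grows, in a weighted sense, at a smaller rate. Comparing the two rates gives (2).

This comparison of expansion with entropy is modelled on smooth ergodic theory [11, 12]. Volume in logarithmic coordinates is an established tool for game dynamics [13, 14]. Obtaining expansion from an increasing indefinite quadratic form is the method of Lewowicz and Wojtkowski [15, 16]. The potential in Lemma 1 is the average local consistency of [3, 4]. We prove the versions of these ideas that we need.

Below, $K$ and $c$ are positive constants that may change from line to line. They depend only on $d,q,\gamma,t$, and they do not change when $h_0$ is decreased.

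### 4.1 Coordinates and elementary estimates

Let $R$ be the symmetric matrix with blocks $R_{ij}=C_{ij}r_{ij}$, so that $s=Rp$. Put $f_i=h^{-1}\log Q_i$ and $L_{ij}(\lambda,\lambda')=\partial f_i(\lambda)/\partial p_j(\lambda')$. For rules (E), (A) and (M) respectively, $L_{ij}(\lambda,\lambda')$ is $R_{ij}(\lambda,\lambda')$ multiplied by

$$1,\qquad 1/Q_i(\lambda),\qquad \xi_{ij}(\lambda)^{t-1}/Q_i(\lambda)^t .$$

The last factor is $1+O(h)$. Integrating along the segment from $0$ to $p$ gives $|f_i(\lambda)-s_i(\lambda)|\le Kh$ for rule (M). Take $h_0\le\frac12$ so small that this error is at most $\gamma/4$ and the factor is at most $2$.

For a vector $u$ on $\Lambda_i$, write $\|u\|=\max u-\min u$, and write $|u|_1$ for its $\ell^1$ norm. All three rules satisfy $0\le f_i(\lambda)\le1$ and

$$\|f_i(p)-f_i(p')\|\le4\sum_{j\in J_i}|p_j-p'_j|_1,\qquad |f_i(x_i;x)-f_i(\lambda;x)|\ge\frac\gamma2\quad(\lambda\ne x_i). \tag{4}$$

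The last difference has the same sign as the corresponding difference of supports.

Let $Y_i$ be the space of vectors on $\Lambda_i$ with sum zero, let $Y=\bigoplus_iY_i$, and let $\Pi$ be the orthogonal projection onto $Y$. Balls in $Y$ are closed and refer to the norm $\|y\|=\max_i\|y_i\|$. Volumes are Euclidean.

The map $\sigma(y)_i(\lambda)=e^{y_i(\lambda)}/\sum_{\lambda'}e^{y_i(\lambda')}$ identifies $Y$ with the positive labelings, which have full $\mu$-measure. In these coordinates (1) becomes

$$F(y)=y+h\,\Pi f(\sigma(y)).$$

The derivative of $\sigma$ at a point with $\sigma(y)=p$ is the block-diagonal matrix $S$ with blocks $S_i=\operatorname{diag}(p_i)-p_ip_i^*$, where $*$ denotes transposition. Thus $u\cdot S_iu=\operatorname{Var}_{p_i}u$.

Write $a(y_i)=1-\max\sigma(y_i)$. If $\|y_i-z_i\|\le3$, then $\sigma(y_i)$ and $\sigma(z_i)$ agree coordinatewise within a factor $e^3$. Hence

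$$e^{-3}a(z_i)\le a(y_i)\le e^3a(z_i),\qquad |\sigma(y_i)-\sigma(z_i)|_1\le2e^3a(z_i). \tag{5}$$

For $w\in Y$, subtracting $\frac12$ from every compatibility does not change $w\cdot Rw$. Therefore

$$|w\cdot Rw|\le\tfrac12\sum_{i,j}C_{ij}|w_i|_1|w_j|_1\le\tfrac12\sum_i|w_i|_1^2 . \tag{6}$$

If $m$ is a maximal label of $p_i$, then for every vector $u$,

$$\operatorname{Var}_{p_i}u=\sum_{\{\lambda,\lambda'\}}p_i(\lambda)p_i(\lambda')\big(u(\lambda)-u(\lambda')\big)^2\ge\frac1q\sum_\lambda p_i(\lambda)\big(u(\lambda)-u(m)\big)^2 . \tag{7}$$

Finally, put $v_i=\operatorname{Var}_{p_i}f_i(p)$. For a finite horizon $T$, define two functions of the initial point $y$:

$$\mathcal A_T=h\sum_{k<T}\sum_ia_i^k,\qquad \mathcal D_T=h\sum_{k<T}\sum_iv_i^k .$$

**Lemma 1.** *At any iteration, let $\Delta_i=p_i^{k+1}-p_i^k$. Then*

$$|\Delta_i|_1\le Kh\sqrt{a_iv_i}\le Kha_i, \tag{8}$$

$$\sum_i\min(a_i,\delta)\le K\sum_i(\delta a_i+v_i)\qquad\text{for every }\delta>0. \tag{9}$$

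*Moreover, $\mathcal D_T\le Kn$ for rules (A) and (E), and $\mathcal D_T\le Kn+Kh\mathcal A_T$ for rule (M).*

*Proof.* Hold $f_i=f_i(p^k)$ fixed, and join $p_i=p_i^k$ to $p_i^{k+1}$ by the probability vectors $\pi_\tau\propto p_ie^{\tau f_i}$, $0\le\tau\le h$. They agree with $p_i$ within a factor $e^3$, and $\dot\pi_\tau=\pi_\tau(f_i-\mathbb E_{\pi_\tau}f_i)$. If $m$ is a maximal label, Cauchy–Schwarz and (7) give

$$|\Delta_i|_1\le2e^3h\sum_{\lambda\ne m}p_i(\lambda)|f_i(\lambda)-f_i(m)|\le2e^3h\sqrt{q\,a_iv_i}.$$

Also $v_i\le\mathbb E_{p_i}(f_i-f_i(m))^2\le a_i$. This proves (8).

For (9), let $x$ be a local maxima selection from $p$, and put $b_i=\sum_{j\in J_i}a_j$. By (4), $\|f_i(p)-f_i(x)\|\le8b_i$. If $b_i\le\gamma/32$, then (4) and (7) give $v_i\ge\gamma^2a_i/(16q)$. Otherwise $\delta\le32\delta b_i/\gamma$. Summing over $i$ and using $\sum b_i\le d\sum a_i$ proves (9).

The same path gives

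$$\Delta_i\cdot f_i=\int_0^h\operatorname{Var}_{\pi_\tau}f_i\,d\tau\ge e^{-3}hv_i,\qquad |\Delta_i|_1^2\le\Big(\int_0^h\sqrt{\operatorname{Var}_{\pi_\tau}f_i}\,d\tau\Big)^2\le h\,\Delta_i\cdot f_i .$$

The potential $\Phi(p)=\frac12p\cdot Rp$ lies in $[0,n/2]$. By (6) and $h\le3$,

$$\Phi(p^{k+1})-\Phi(p^k)=\Delta\cdot s+\tfrac12\Delta\cdot R\Delta\ge\tfrac14\Delta\cdot f+\Delta\cdot(s-f).$$

The last term vanishes for rule (E). For rule (A), $s-f=(e^{hf}-1)/h-f$ is a nondecreasing function of $f\ge0$, so

$$\Delta_i\cdot(s_i-f_i)=\int_0^h\operatorname{Cov}_{\pi_\tau}(f_i,s_i-f_i)\,d\tau\ge0.$$

For rule (M), (8) gives $|\Delta_i\cdot(s_i-f_i)|\le Kh^2a_i$. Summing over $k<T$ finishes the proof. ∎

### 4.2 Ambiguity expands volume

**Lemma 2.** *For every $T$ and all balls $U,U'\subset Y$ of radius $3$,*

$$\int_{U\cap F^{-T}(U')}e^{c\mathcal A_T-K\mathcal D_T}\,dy\le e^{Kn}.$$

*Proof.* In any dimension, a Euclidean ball of radius $\rho$ has volume at most $e^{\pi\rho^2}$, because $\int e^{-\pi|u|^2}du=1$. Each of $U,U'$ lies in a Euclidean ball of radius $3\sqrt{qn}$. Hence these sets, and all their orthogonal projections, have volume at most $e^{Kn}$ in the appropriate dimension.

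Put $g_i=1-\sum_\lambda p_i(\lambda)^2\ge a_i$. For any square matrix $Z$ on $\Lambda_i$,

$$\operatorname{tr}(ZS_i)=\sum_{\lambda\ne\lambda'}p_i(\lambda)p_i(\lambda')\big(Z(\lambda,\lambda)-Z(\lambda,\lambda')\big), \tag{10}$$

and the coefficients $p_i(\lambda)p_i(\lambda')$ in this sum add up to $g_i$.

**Rules (A) and (M).** We have $0\le L_{ij}(\lambda,\lambda')\le\kappa C_{ij}$, with $\kappa=1$ for (A) and $\kappa=2$ for (M). In both cases $h\kappa\le1$.

The $\lambda$-component of $L_{ij}S_jw_j$ is $\operatorname{Cov}_{p_j}(L_{ij}(\lambda,\cdot),w_j)$, whose absolute value is at most $\kappa C_{ij}\|w_j\|/4$. Thus $DF-\mathrm{Id}=h\Pi LS$ has operator norm at most $h\kappa/2\le\frac12$ on $Y$. In particular $F$ is injective.

The nonzero eigenvalues $\zeta$ of $h\Pi LS$ are those of $hS^{1/2}LS^{1/2}$. Since $|\zeta|\le\frac12$, they satisfy $\log|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$. Schur's inequality bounds $\sum|\zeta|^2$ by the squared Frobenius norm, and

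$$\|S_i^{1/2}L_{ij}S_j^{1/2}\|_{\rm Fr}^2\le\sum_\lambda p_i(\lambda)\operatorname{Var}_{p_j}L_{ij}(\lambda,\cdot)\le\tfrac12\kappa^2C_{ij}^2\,g_j .$$

By (10), $\operatorname{tr}(L_{ii}S_i)$ is at least $\alpha_ig_i/2$ for (A), and at least $(\alpha_i-Kh)g_i$ for (M). Using (iii), and decreasing $h_0$ if necessary, we get

$$\log|\det DF|\ge h\sum_i\Big(\operatorname{tr}(L_{ii}S_i)-\tfrac12h\kappa^2g_i\sum_jC_{ij}^2\Big)\ge\frac{\gamma h}2\sum_ia_i .$$

Thus $|\det DF^T|\ge e^{\gamma\mathcal A_T/2}$. The change of variables formula bounds the required integral by the volume of $U'$.

**Rule (E).** Without self-support the full volume need not grow, so we work with slices. Let $B=\Pi R\Pi$, acting on $Y$. Let $X$ be its range and $B^\dagger$ its pseudoinverse. Let $V\subset X$ be the span of the eigenvectors with positive eigenvalues, and let $P$ be the orthogonal projection onto $V$. On $X$, define the quadratic form $\omega(u)=u\cdot B^\dagger u$.

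Suppose that $u\in X$ and $w\in Y$ satisfy $\sum_i|w_i|_1^2\le u\cdot w$. By (6) and $h\le3$,

$$\omega(u+hBw)=\omega(u)+2h\,u\cdot w+h^2w\cdot Bw\ge\omega(u)+\tfrac h2\,u\cdot w . \tag{11}$$

We use this in two cases.

- If $u=y-y'\in X$ and $w=\sigma(y)-\sigma(y')$, then $u_i\cdot w_i$ is the symmetrized relative entropy of $\sigma(y_i)$ and $\sigma(y_i')$. The hypothesis follows from Pinsker's inequality, and $u+hBw=F(y)-F(y')$.
- If $w=Su$, the hypothesis follows from Cauchy–Schwarz, and $u+hBw=DF\,u$.

Fix $z\in V^\perp$, and define $\psi:V\to V$ by $\psi(u)=PF^T(z+u)$. By the first case, the difference between the iterates of two distinct points of $z+V$ stays in $X$ and keeps $\omega>0$. Its projection on $V$ cannot vanish, so $\psi$ is injective.

To estimate its Jacobian, let the columns of $W_0$ be an $\omega$-orthonormal basis of $V$. Put $W_k=DF^k(z+u)W_0$ and $\Gamma_k=W_k^*B^\dagger W_k$. By the second case, with $S$ evaluated at iteration $k$,

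$$\Gamma_0=\mathrm{Id},\qquad \Gamma_{k+1}\succeq\Gamma_k+\tfrac h2W_k^*SW_k .$$

Since $\omega(Pw)\ge\omega(w)$ on $X$, we also have $|\det D\psi|^2\ge\det\Gamma_T$.

Let $\Theta=W_k\Gamma_k^{-1}W_k^*\succeq0$. We claim that $\Theta\succeq B$. The range of $W_k$ is an $\omega$-positive subspace of the greatest possible dimension, so $\omega\le0$ on its $\omega$-orthogonal complement in $X$. For $w\in Y$, the $\omega$-orthogonal projection of $Bw$ onto that range is $\Theta w$. Therefore

$$w\cdot Bw=\omega(Bw)\le\omega(\Theta w)=w\cdot\Theta w,$$

as claimed.

Now let $\zeta$ range over the eigenvalues of $H=S^{1/2}BS^{1/2}=S^{1/2}RS^{1/2}$. A vector of signs has variance at most $1$, so $|S_i^{1/2}w_i|_1$ is at most the Euclidean length of $w_i$. Hence (6) gives $|\zeta|\le\frac12$. By (10) and $\alpha_i\ge0$, we have $\operatorname{tr}H\ge0$. With $\zeta^+=\max(\zeta,0)$, it follows that

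$$\sum\zeta^+\ge\tfrac12\sum|\zeta|\ge\sum\zeta^2=\|H\|_{\rm Fr}^2.$$

The matrix $S^{1/2}\Theta S^{1/2}$ dominates both $H$ and $0$. By the monotonicity of ordered eigenvalues,

$$\log\frac{\det\Gamma_{k+1}}{\det\Gamma_k}\ge\log\det\big(\mathrm{Id}+\tfrac h2S^{1/2}\Theta S^{1/2}\big)\ge\sum\log\big(1+\tfrac h2\zeta^+\big)\ge\frac h4\|H\|_{\rm Fr}^2 . \tag{12}$$

It remains to relate $H$ to the ambiguity. Draw an unambiguous labeling $x$ with independent labels $x_i\sim p_i$. As a vector, it has mean $p$ and covariance $S$. Hence

$$\mathbb E\sum_i\operatorname{Var}_{p_i}s_i(\cdot\,;x)=\mathbb E\,[Rx\cdot SRx]=Rp\cdot SRp+\operatorname{tr}(RSRS)=\sum_iv_i+\|H\|_{\rm Fr}^2 .$$

With probability at least $1/q$, the label $x_i$ is maximal for $p_i$. On that event, (ii) and (7) bound the $i$th variance below by $\gamma^2a_i/q$. Therefore

$$\|H\|_{\rm Fr}^2\ge\sum_i(\gamma^2q^{-2}a_i-v_i).$$

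Together with (12), this gives

$$|\det D\psi|\ge\exp\big(\tfrac18(\gamma^2q^{-2}\mathcal A_T-\mathcal D_T)\big).$$

By change of variables, the integral of the right side over $(z+V)\cap F^{-T}(U')$ is at most the volume of $PU'$. Integrating over $z$ in the projection of $U$ onto $V^\perp$ proves the lemma. If a subspace has dimension zero, its determinants and volumes are read as $1$. ∎

### 4.3 Endpoints have short descriptions

The image $F^T(U)$ may have diameter of order $hT$. Covering it by balls in the obvious way would give a bound that grows with $T$. The next lemma removes this dependence.

**Lemma 3.** *For every $\varepsilon>0$ there is $K_\varepsilon$, depending only on $\varepsilon,d,q,\gamma,t$, with the following property. For each $T$ and each ball $U$ of radius $1$, there are countably many points $z_w\in Y$ and weights $\theta_w>0$, with $\sum_w\theta_w\le1$, such that every $y\in U$ has an index $w$ satisfying*

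$$\|F^T(y)-z_w\|\le3,\qquad \theta_w\ge\exp\big(-\varepsilon\mathcal A_T(y)-K_\varepsilon(n+\mathcal D_T(y))\big).$$

*Proof.* A sender who knows the trajectory $y^k=F^k(y)$ will write a message $w$. From it, a receiver who knows only the process, $U$ and $T$ will compute $z_w$. Two features keep the message short. A node is inspected only as ambiguity accumulates near it, and most inspections require no correction.

Fix a small $\delta\in(0,\frac12]$. The constants $K$ below do not depend on $\delta$. For each node, fix a $\delta$-net of its simplex in $|\cdot|_1$ with at most $(K/\delta)^q$ points. Fix also a $1$-net, with at most $K$ points, of the ball of radius $3$ about $0$ in $Y_i$.

**The receiver.** For each node, the receiver keeps a point $z_i\in Y_i$, a point $u_i$ of the $\delta$-net, and a clock. Initially $z$ is the centre of $U$ and all clocks are zero. The initial $u_i$ are listed in a header of the message. The passage from time $k$ to time $k+1$ has two stages.

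1. Put $\hat p_j=u_j$ if $a(z_j^k)\ge\delta$, and $\hat p_j=\sigma(z_j^k)$ otherwise. Add $h\sum_{j\in J_i}a(z_j^k)$ to the clock of each node $i$. Then add $h\Pi f(\hat p)$ to $z$.

2. In a fixed order, *inspect* each node $i$ whose clock is at least $\delta$. This means resetting the clock to zero and reading the next letter of the message. The letter is either blank or orders one or both of two corrections. A *shift* adds a specified point of the $1$-net to $z_i$. A *refresh* replaces $u_i$ by a specified point of the $\delta$-net.

The output $z_w$ is the value of $z$ at time $T$. It is determined by the message. The times and places of inspections are computed by the receiver and need not be transmitted.

**The sender.** The header is chosen so that $|u_i-p_i^0|_1\le\delta$ for all $i$. At an inspection of node $i$ at time $k+1$, the sender orders

- a shift exactly when $\|y_i^{k+1}-z_i\|>2$, reducing this error to at most $1$;
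- a refresh exactly when $|p_i^{k+1}-u_i|_1>2\delta$, reducing this error to at most $\delta$.

**Accuracy.** We show by induction that $\|y_i^k-z_i\|\le3$ at every time $k$, both before and after stage 2. In particular, the required shifts exist.

Assume this through time $k$. At time $k$, after stage 2, every clock is below $\delta$. By (5) and (8), $p_j$ has therefore moved by at most $K\delta$ since the last inspection of $j$, or since time $0$ if there was none. Thus $|p_j^k-u_j|_1\le K\delta$. Using this when $a(z_j^k)\ge\delta$, and (5) otherwise, we get

$$|p_j^k-\hat p_j|_1\le K\min\big(a(z_j^k),\delta\big).$$

By (4), stage 1 of the step from $k$ to $k+1$ changes $y_i-z_i$ by a vector of norm at most

$$Kh\sum_{j\in J_i}\min\big(a(z_j^k),\delta\big). \tag{13}$$

The same bound holds at all earlier steps.

The error at $i$ was at most $2$ after its last inspection, or at time $0$. The steps completed since then contribute at most $K\delta$ in total, because the clock is below $\delta$. The current step contributes at most $3dK\delta$. If $\delta$ is small enough, these contributions sum to at most $1$. This completes the induction.

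**Length.** Each inspection consumes at least $\delta$ of clock time. By (5), the message has at most $K\mathcal A_T/\delta$ letters.

Before each shift at a node, its error has grown by more than $1$ since the previous shift or the start. By (13), (5) and (9), the number of shifts is at most $K(\delta\mathcal A_T+\mathcal D_T)$.

Before each refresh at node $i$, the vector $p_i$ has moved by more than $\delta$ since the previous refresh or the start. By (8) and Cauchy–Schwarz, the number of refreshes is at most

$$K\delta^{-1}\sqrt{\mathcal A_T\mathcal D_T}\le K(\delta\mathcal A_T+\delta^{-3}\mathcal D_T).$$

**Weights.** After numbering the points of the nets, we may use one alphabet for all nodes. It has $\mathcal N\le(K/\delta)^q$ nonblank letters, and there are at most $\mathcal N^n$ headers.

Give the blank the weight $1-\delta^2$, and every other letter the weight $\delta^2/(2\mathcal N)$. Give a word the product of the weights of its letters. All finite words together have weight $\sum_{l\ge0}(1-\delta^2/2)^l=2/\delta^2$.

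For each message $w$ that is sent for some $y\in U$, let $\theta_w$ be the weight of its word multiplied by $\frac12\delta^2\mathcal N^{-n}$. Then $\sum\theta_w\le1$. Since $-\log(1-\delta^2)\le2\delta^2$, the counts above give

$$-\log\theta_w\le\log\frac2{\delta^2}+n\log\mathcal N+K\delta\mathcal A_T+K(\delta\mathcal A_T+\delta^{-3}\mathcal D_T)\log\frac{2\mathcal N}{\delta^2}.$$

The coefficient of $\mathcal A_T$ is at most $K\delta\log(1/\delta)$. Choose $\delta$ so that it is at most $\varepsilon$. ∎

### 4.4 Completion of the proof

**Part (a).** Let $c_1$ and $K_1$ be the constants of Lemma 2. Apply Lemma 3 with $\varepsilon=c_1/2$ to a ball $U$ of radius $1$. At every $y\in U$,

$$e^{\frac{c_1}2\mathcal A_T-(K_1+K_\varepsilon)\mathcal D_T-K_\varepsilon n}\le\sum_w\theta_w\,\mathbf 1\{\|F^T(y)-z_w\|\le3\}\,e^{c_1\mathcal A_T-K_1\mathcal D_T}.$$

By Lemma 2, the right side has integral at most $e^{K_1n}$ over $U$. By Lemma 1, after a last decrease of $h_0$ in the case of rule (M),

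$$(K_1+K_\varepsilon)\mathcal D_T\le Kn+\tfrac14c_1\mathcal A_T.$$

With $c=c_1/4$, we conclude that

$$\int_Ue^{c\mathcal A_T}\,dy\le e^{Kn}. \tag{14}$$

Tile each $Y_i$ by Euclidean cubes of side $1/(2\sqrt q)$, and tile $Y$ by their products. A tile $\Omega$ has $\|\cdot\|$-diameter at most $1$ and volume at least $e^{-Kn}$. The density of $\mu$ in the coordinates $y$ is proportional to $\prod_{i,\lambda}\sigma(y)_i(\lambda)$. It varies by a factor of at most $e^{qn}$ on $\Omega$, so it is at most $e^{Kn}\mu(\Omega)$ there. Now (14) gives

$$\int_\Omega e^{c\mathcal A_T}d\mu\le e^{Kn}\mu(\Omega).$$

Summing over the tiles and letting $T\to\infty$ proves (2).

The entropy inequality $\mathbb E_\nu[c\mathcal A]\le\mathrm{KL}(\nu)+\log\int e^{c\mathcal A}d\mu$ gives the first bound in (3). One iteration changes a ratio of certainties at a node by a factor of at most $e^3<21$. So a reordering $(i,k)$ requires $a_i^k\ge1/22$, and node $i$ has at most $22\sum_ka_i^k$ reorderings. This gives the second bound.

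**Part (b).** By (2), for almost every start all certainties are positive and $\sum_ka_i^k<\infty$ at every node. We use only these two facts.

Since $a_i^k\to0$, node $i$ eventually has a single maximal label $x_i$ that never changes again, and $p_i^k(x_i)\to1$. For $\lambda\ne x_i$, the increments of $\log\big(p_i^k(\lambda)/p_i^k(x_i)\big)$ converge to $h\big(f_i(\lambda;x)-f_i(x_i;x)\big)$. This limit cannot be positive, so by (4) it is at most $-h\gamma/2$. Thus the convergence is geometric and $x$ is strictly consistent.

**Part (c).** Fix $T$, and wrap a cube of side $\ell$ into a torus. For large $\ell$ this is a finite network satisfying (i)–(iii) with the same parameters. Start it from the restriction of $p^0$ to the cube.

Influence travels a bounded distance in each iteration. Hence, as $\ell\to\infty$, all but $o(\ell^N)$ nodes have the same first $T$ iterates on the torus as on the lattice. By stationarity and (3), any lattice node $i$ satisfies

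$$(1-o(1))\,\ell^N\;\mathbb E\,h\sum_{k<T}a_i^k\le K(1+\eta)\ell^N .$$

Let $\ell\to\infty$ and then $T\to\infty$. The bound on reorderings follows as in (a).

Finite relative entropy makes all initial certainties positive almost surely. There are countably many nodes, so almost surely $\sum_ka_i^k<\infty$ at all of them. The argument for (b) now applies. ∎

## 5. APPLICATIONS AND LIMITS

**Smoothing an infinite picture.** On $\mathbb Z^2$, let $J_i$ be the $3\times3$ window centred at $i$. Let $r_{ij}(\lambda,\lambda')$ be $1$ for $\lambda=\lambda'$ and $0$ otherwise. The classical rule (A) satisfies the hypotheses in both of the following cases.

- There are two labels, all weights are $1/9$, and $h<1$. Take $\gamma=(1-h)/9$.
- There is any finite number of labels, the centre has weight $3/19$, each other node of the window has weight $2/19$, and $h\le1$. The differences in (ii) are odd multiples of $1/19$, and one may take $\gamma=16/361$.

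Suppose that a stationary scene is observed through identical detectors. Given the scene, let their outputs $p_i^0$ be independent, with densities at most $\varphi$ relative to the uniform distribution. Part (c) applies with $\eta=\log\varphi$. Every pixel settles on one label, after a number of reorderings whose expectation is bounded independently of the law of the scene. In contrast, condition (i) of [2] fails here whenever two neighbours have different unique maximal labels.

**Continuous time.** In the coordinates $y$, rule (E) is Euler's scheme for the replicator equation

$$\dot p_i(\lambda)=p_i(\lambda)\big(s_i(\lambda;p)-p_i\cdot s_i(p)\big).$$

With the smoothing compatibilities above, this is the $S$-flow of [5]. Our constants do not depend on $h$. Let $h\to0$ on a bounded time interval, apply Fatou's lemma, and then let the interval grow. On every finite network with (i), (ii) and $\alpha_i\ge0$, this proves (2) for $\mathcal A=\int_0^\infty\sum_ia_i(\tau)\,d\tau$.

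**Both terms of the ambiguity bound are needed.** Since $a_i^{k+1}\ge e^{-h}a_i^k$, we always have $\mathcal A\ge\sum_ia_i^0$. Under $\mu$ this has expectation of order $n$ when every node has at least two labels.

For the entropy term, take $n$ isolated two-label nodes, with $C_{ii}=1$, $r_{ii}$ the identity matrix, rule (E) and $h=1$. The log-odds at a node obey $u\mapsto u+\tanh(u/2)$, so they grow by a factor of at most $3/2$ per step. Choose the initial certainties independently and uniformly within a small $\varepsilon$ of $\frac12$. Then $\mathrm{KL}(\nu)=n\log(1/(2\varepsilon))$ and $\mathcal A\ge cn\log(1/\varepsilon)$.

**The last reordering can be exponentially late.** Take the path $0,1,\dots,n+1$ with edge weights $\frac12$ and all $r_{ii}=0$. The two end nodes have $C_{ii}=\frac12$. Nodes $1,\dots,n$ have labels $\{0,1\}$, node $0$ has only label $1$, and node $n+1$ has only label $0$. On each edge put $r(1,1)=1$, $r(0,0)=\frac13$ and $r(0,1)=r(1,0)=0$.

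Under rule (E) with $h=1$, the log-odds of label $1$ at node $i$ change in each step by

$$\tfrac23\big(p_{i-1}(1)+p_{i+1}(1)-\tfrac12\big).$$

The hypotheses hold with $\gamma=\frac13$. Choose $p_1^0(1),\dots,p_n^0(1)$ independently and uniformly in $(0,\frac18]$, so that $\mathrm{KL}(\nu)=n\log8$. By induction on $i$, we have $p_i^k(1)\to1$ for $1\le i\le n$.

Let $k_i\ge1$ be the first iteration at which one of the nodes $i,\dots,n$ gives label $1$ a certainty above $\frac18$. For $i\ge2$, the log-odds at all these nodes fall by at least $\frac16$ per step until iteration $k_{i-1}$, and they never rise by more than $1$ per step. Hence $k_i\ge\frac76k_{i-1}$, and node $n$ does not acquire its final maximal label before iteration $(7/6)^{n-1}$. The theorem therefore cannot be strengthened to a size-independent bound on the time of consistent ordering.

**The hypotheses.** Neither (i) nor (ii) can simply be omitted. If all compatibilities vanish, then under rule (E) only (ii) fails, and ambiguous labelings never move. If one of two binary nodes prefers agreement and the other disagreement, then under rule (E) only (i) fails. No strictly consistent labeling exists, so the argument for (b) shows that $\mathcal A=\infty$ from every positive start.

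The theorem of [2] still applies to cases that ours does not, since it needs no symmetry, allows general Norm operators, and tests an individual labeling. We do not claim that the numerical limits in (iii) are best possible. Whether (2) holds for the arithmetic rule without self-support, as it does for the exponential rule, is left open.
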